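# Soft Constraints Can Fail for Every Penalty Weight in Economic Model Predictive Control Without Dissipativity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soft-constrained economic model predictive control (MPC) is known to be robust in average cost without dissipativity. We show that this guarantee cannot be extended to the size of the constraint violations. We give two smooth systems on which the closed loop, started at the optimal steady state, violates the constraint by at least one unit infinitely often. This holds for every horizon $N\ge3$ and every robust terminal design whose control law satisfies the constraint strictly. The first system needs no disturbance and fails for every penalty weight $\lambda\ge N$. The second fails for every $\lambda>0$ under arbitrarily small disturbances. For each $N\ge3$, we also construct a system on which no deterministic, memoryless rule for trading predicted cost against predicted violation is robust in both cost and constraints. Remembering the previous solution is enough to obtain both properties.

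## 1. Introduction

State constraints in nominal MPC are usually softened so that a disturbance cannot make the optimization problem infeasible. The usual justification is that a large penalty reproduces the hard-constrained solution whenever one exists (Kerrigan and Maciejowski, 2000). For tracking costs, closed-loop results support this practice. They include robust stability (Zeilinger et al., 2014) and, for related relaxations, bounds on the largest violation (Feller and Ebenbauer, 2017) and on the cumulative violation (Köhler and Zeilinger, 2022).

For economic costs, robust constraint satisfaction is typically obtained by tightening the constraints (Schwenkel et al., 2020). McAllister (2024) instead softens them with a linear penalty. Building on Allan et al. (2017), that paper proves, without dissipativity or tightening, that the controller remains feasible under small disturbances. It also proves that the average cost exceeds that of a reference steady state by at most a class $\mathcal K$ function of the disturbance size. Because the cost includes the penalty, the *average* violation is small when the weight is large and the disturbance is small. This leaves open whether the *individual* violations are small, which is what matters for a pressure, level, or emission limit.

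Three earlier observations bear on this question. Grimm et al. (2004) show that hard constraints can leave tracking MPC with no robustness. Müller and Grüne (2016) show that economic MPC can postpone a planned action forever. Closest to our work, Wabersich and Zeilinger (2023) note that shifting a soft-constrained solution may only keep its total slack constant, and they tighten the constraints to force a decrease. We are not aware of an earlier example in which small predicted violations accumulate into large realized ones for all large weights, or of a lower bound that covers all penalties.

**Contribution:** We work under the assumptions of McAllister (2024), with a terminal control law that satisfies the constraint strictly.

- Theorem 1 gives smooth systems on which violations of size one recur for every $N\ge3$. They occur with no disturbance if $\lambda\ge N$, and, on a second system, with arbitrarily small disturbances for any $\lambda>0$. Their frequency shows that the exponents in the average bound cannot be improved.
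- Theorem 2 shows that no other penalty restores inherent robustness in general. For each $N\ge3$, one system defeats every deterministic, memoryless rule that sees only the predicted costs and violations and minimizes cost when no violation is possible.
- Theorem 3 shows that the restriction to memoryless rules is necessary.

These results mark a limit of the theorem of McAllister (2024) and do not contradict it.

**Notation:** We write $[t]_+:=\max\{t,0\}$ and use $|\cdot|$ for the Euclidean norm. The classes $\mathcal K$ and $\mathcal K_\infty$ have their usual meaning. The unit vectors of $\mathbb R^N$ are $e_0,\dots,e_{N-1}$, their sum is $\mathbf 1$, and vector inequalities are componentwise. The shift is $S(s_0,\dots,s_{N-1}):=(s_1,\dots,s_{N-1},0)$. Predicted quantities carry subscripts, as in $x_k$, and closed-loop quantities carry arguments, as in $x(k)$. We set $\|\mathbf w\|:=\sup_k|w(k)|$.

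## 2. Problem formulation and preliminaries

The system is
$$x^+=f(x,u,w),\qquad f:\mathbb X\times\mathbb U\times\mathbb W\to\mathbb X,$$
with state $x$, input $u$, and disturbance $w$ in subsets of Euclidean spaces. The economic cost is $\ell_e(x,u)$ and the desired constraint is $g(x,u)\le0$. A reference steady state $(x_s,u_s)$ is given, and we normalize $\ell_e(x_s,u_s)=0$.

A *plan* $\mathbf u=(u_0,\dots,u_{N-1})\in\mathbb U^N$ generates the predictions $x_0=x$ and $x_{k+1}=f(x_k,u_k,0)$. It is admissible, written $\mathbf u\in\mathcal U(x)$, if $x_N$ lies in the terminal set $\mathbb X_f$. Its economic cost and its slack vector $s(x,\mathbf u)$ are given by
$$E(x,\mathbf u):=\sum_{k=0}^{N-1}\ell_e(x_k,u_k)+V_f(x_N),\qquad s_k(x,\mathbf u):=[g(x_k,u_k)]_+ .$$
Let $\mathcal X$ be the set of states with an admissible plan. Let $\mathcal X_0\subseteq\mathcal X$ be the set of states with an admissible plan of zero slack.

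For a weight $\lambda>0$, the *soft-constrained controller* solves
$$V^0(x):=\min_{\mathbf u\in\mathcal U(x)}\ E(x,\mathbf u)+\lambda\sum_{k=0}^{N-1}s_k(x,\mathbf u)\tag{1}$$
and applies the first input $\kappa(x)$ of any minimizer. Along a closed-loop trajectory we abbreviate $g(k):=g(x(k),u(k))$ and $\ell_e(k):=\ell_e(x(k),u(k))$.

**Definition 1 (Robustness).** A controller is *robust in cost* if there are $\delta>0$ and $\gamma\in\mathcal K$ such that, whenever $x(0)\in\mathcal X_0$ and $\|\mathbf w\|\le\delta$, the closed loop is defined for all time and
$$\limsup_{T\to\infty}\frac1T\sum_{k=0}^{T-1}\ell_e(k)\le\gamma(\|\mathbf w\|).$$
It is *robust in constraints* if the same holds with $\limsup_{k\to\infty}g(k)$ on the left.

Problem (1) is one way to choose from the *menu*
$$\mathcal M(x):=\{(E(x,\mathbf u),s(x,\mathbf u))\mid \mathbf u\in\mathcal U(x)\}.$$
The next definition covers other ways. We need it only when $\mathbb U$ is finite.

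**Definition 2 (Static selection rule).** A static selection rule is a map that assigns to each nonempty finite subset of $\mathbb R\times\mathbb R^N_{\ge0}$ one of its elements. If every element has zero slack, the rule must select the cheapest. The associated controller applies the first input of an admissible plan that attains the element selected from $\mathcal M(x)$.

Minimizing $E+\Phi(s)$ with fixed tie-breaking is such a rule for any real-valued $\Phi$, including discontinuous and stage-dependent penalties. Minimizing slack first and cost second is another. So is adapting the weight to the least achievable slack.

## 3. Main technical results

**Assumption 1 (Regularity).** The functions $f$, $\ell_e$, $g$, and $V_f$ are continuous. The set $\mathbb X$ is closed, $\mathbb U$ and $\mathbb W\ni0$ are compact, and $\mathcal X$ is bounded. The reference satisfies $x_s=f(x_s,u_s,0)$ and $g(x_s,u_s)<0$.

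**Assumption 2 (Terminal design).** We have $x_s\in\mathbb X_f=\{x\in\mathbb X\mid V_s(x)\le\tau\}$ for some $\tau>0$ and continuous $V_s:\mathbb X\to\mathbb R_{\ge0}$. There are $\kappa_f:\mathbb X_f\to\mathbb U$ and $\alpha_1,\alpha_2,\alpha_3\in\mathcal K_\infty$ such that, for $x\in\mathbb X_f$ and $x'=f(x,\kappa_f(x),0)$,
$$\alpha_1(|x-x_s|)\le V_s(x)\le\alpha_2(|x-x_s|),\qquad V_s(x')\le V_s(x)-\alpha_3(|x-x_s|),$$
$$V_f(x')\le V_f(x)-\ell_e(x,\kappa_f(x)),\qquad g(x,\kappa_f(x))<0 .$$

This is the robust terminal condition of McAllister (2024) with the last inequality added, so that one design serves every $\lambda$. The construction in Section 4 of that paper satisfies the added inequality for small $\tau$. The main theorem of that paper implies that controller (1) is robust in cost for each $\lambda>0$.

We use the argument behind that theorem in a form that does not involve $\lambda$. The *warm start* of $\mathbf u\in\mathcal U(x)$ is $\tilde{\mathbf u}:=(u_1,\dots,u_{N-1},\kappa_f(x_N))$.

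**Lemma 1 (Warm start).** Let Assumptions 1 and 2 hold. There are $\delta>0$ and $\sigma\in\mathcal K$ with the following property. If $\mathbf u\in\mathcal U(x)$, $|w|\le\delta$, and $x^+=f(x,u_0,w)$, then $\tilde{\mathbf u}\in\mathcal U(x^+)$ and
$$E(x^+,\tilde{\mathbf u})\le E(x,\mathbf u)-\ell_e(x,u_0)+\sigma(|w|),\tag{2}$$
$$s(x^+,\tilde{\mathbf u})\le S\,s(x,\mathbf u)+\sigma(|w|)\mathbf 1.\tag{3}$$
If $f,\ell_e,g,V_f,V_s$ are locally Lipschitz, then $\sigma$ can be taken linear.

*Proof.* For $w=0$, Assumption 2 gives (2) and (3). It also bounds $V_s$ at the final state of the warm start by
$$\tau':=\max\{\tau/2,\ \tau-\alpha_3(\alpha_2^{-1}(\tau/2))\}<\tau .$$
Now apply any plan $\mathbf u'$ from the state $f(x,u,w)$. Its cost, its slacks, and the final value of $V_s$ are continuous functions of $(x,u,\mathbf u',w)$ on the compact set $\mathcal X\times\mathbb U\times\mathbb U^N\times\mathbb W$. By uniform continuity, they differ from their values at $w=0$ by at most $\sigma(|w|)$ for some $\sigma\in\mathcal K$. In the Lipschitz case, $\sigma$ can be linear. Choose $\delta>0$ with $\sigma(\delta)\le\tau-\tau'$. ∎

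### 3.1 Guarantees for the soft-constrained controller

We first record what standard arguments give. Part (a) below is the bound of McAllister (2024) with its dependence on $\lambda$ made explicit. Parts (b) and (c) use the rotated cost of Amrit et al. (2011).

We call the problem *dissipative* if, for some $\lambda_0\ge0$ and some continuous $\Lambda$,
$$\Lambda(f(x,u,0))-\Lambda(x)\le\ell_e(x,u)+\lambda_0[g(x,u)]_+-\alpha(|(x,u)-(x_s,u_s)|)\tag{4}$$
holds on $\mathbb X\times\mathbb U$ with $\alpha=0$. It is *strictly dissipative* if (4) holds with $\alpha\in\mathcal K$.

**Proposition 1 (Upper bounds).** Let Assumptions 1 and 2 hold, and consider controller (1). There is a constant $C$, independent of $\lambda$, such that:

(a) If $x(0)\in\mathcal X$ and $\|\mathbf w\|\le\delta$, then
$$\limsup_{T\to\infty}\frac1T\sum_{k=0}^{T-1}[g(k)]_+\le \frac C\lambda+N\sigma(\|\mathbf w\|).$$

(b) If the problem is dissipative, $\lambda>\lambda_0$, $x(0)\in\mathcal X_0$, and $\mathbf w=0$, then $\sum_{k\ge0}[g(k)]_+\le C/(\lambda-\lambda_0)$.

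(c) If the problem is strictly dissipative and $\lambda\ge\lambda_0$, there is $\delta_\lambda>0$ such that $x(0)=x_s$ and $\|\mathbf w\|\le\delta_\lambda$ imply $g(k)<0$ for all $k$.

*Proof.* By Lemma 1, the state remains in $\mathcal X$ and
$$V^0(x(k+1))\le V^0(x(k))-\ell_e(k)-\lambda[g(k)]_++(1+\lambda N)\sigma(|w(k)|).\tag{5}$$
The functions $V^0$ and $\ell_e$ are bounded on $\mathcal X$ and $\mathcal X\times\mathbb U$. Averaging (5) and dividing by $\lambda$ gives (a).

For (b), we have $V^0(x(0))\le\max E$ and $V^0(x(T))\ge\min E$, with extrema over $\mathcal X\times\mathbb U^N$. Adding (4) to (5) and summing over $k$ bounds $(\lambda-\lambda_0)\sum_k[g(k)]_+$ by the oscillation of $E$ plus that of $\Lambda$ on $\mathcal X$.

For (c), normalize $V_f(x_s)=\Lambda(x_s)=0$. Set $W:=V^0+\Lambda$ and $\Delta(x):=|(x,\kappa(x))-(x_s,u_s)|$. Under $\kappa_f$, the function $V_f+\Lambda$ is nonincreasing and tends to zero, so it is nonnegative on $\mathbb X_f$. Summing (4) along the optimal plan therefore gives $W\ge\alpha(\Delta)$.

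Choose $c>0$ so small that $W(x)\le c$ implies $g(x,\kappa(x))<0$. Since $V^0\le V_f$ on $\mathbb X_f$, there is $\rho>0$ such that $W(x)\le c/2$ whenever $|x-x_s|<\rho$. By (4), (5), and the continuity of $\Lambda$,
$$W(x^+)\le W(x)-\alpha(\Delta(x))+\min\{c/2,\alpha(\rho)\}$$
for all $x\in\mathcal X$ and all sufficiently small $|w|$. Considering the cases $|x-x_s|<\rho$ and $|x-x_s|\ge\rho$ shows that $\{W\le c\}$ is invariant. This set contains $x_s$. ∎

### 3.2 Large violations for every penalty weight

Without dissipativity, the conclusions of (b) and (c) can both fail.

Fix a $C^\infty$ function $h$ that is zero on $(-\infty,0]$, strictly increasing on $[0,1]$, and one on $[1,\infty)$. Define the $C^\infty$ functions
$$b(v):=1-h(|v|),\quad a(v):=h(|v|-1),\quad c(v):=h(|v|-2),\quad p(v):=\operatorname{sign}(v)\,c(v).$$
Fix also a nondecreasing, 1-Lipschitz, $C^\infty$ function $\operatorname{sat}:\mathbb R\to[-5,5]$ with $\operatorname{sat}(t)=t$ for $|t|\le4$.

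The state is $x=(y,z)\in[-3,3]\times[-5,5]$, the input is $u=(v,r)\in[-3,3]\times[-1,1]$, and $\mathbb W=[-1,1]$. For $\varepsilon\in\{0,1\}$ and an even integer $d\ge2$, let
$$\begin{aligned}
y^+&=v,\qquad z^+=\operatorname{sat}\big(a(v)(z+r^d+w)\big),\\
g(x,u)&=z-b(y)-3c(v),\\
\ell_e(x,u)&=p(y)p(v)+v^2(9-v^2)+r^d-\varepsilon\,c(v)^2r .
\end{aligned}\tag{6}$$

The system describes a unit that earns one per step by cycling $v$ between $3$ and $-3$. While it cycles, it retains a residue $z$. Shutting down discharges the residue and violates the constraint by $z$. If $\varepsilon=1$, the overdrive $r$ earns a little more and adds $r^d$ to the residue.

At a steady state $y=v$, so $\ell_e=c(v)^2(1-\varepsilon r)+v^2(9-v^2)+r^d\ge0$. Equality forces $r=v=0$, and then $z=0$. The origin is therefore the unique optimal steady state, and we take it as the reference. It satisfies $g(0,0)=-1$, and the input $u=0$ reaches it in one step from every state.

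Assumptions 1 and 2 hold, for example, with $\kappa_f=0$, $V_s=|x|^2$, $V_f=0$, and small $\tau$. The smoothness, stabilizability, and interiority conditions in Section 4 of McAllister (2024) hold as well.

**Theorem 1 (Recurrent large violations).** Consider system (6) with any $N\ge3$, any terminal design satisfying Assumptions 1 and 2, and any $\lambda>0$ with $\lambda\ge\varepsilon N$. Set
$$\eta:=\varepsilon\,\big(9d(1+\lambda N)\big)^{-d/(d-1)} .$$
Let $x(0)=0$ and $w(k)\ge0$ for all $k$. Then every closed-loop trajectory of controller (1) satisfies
$$\sum_{k=k_0}^{k_1-1}\big(\eta+w(k)\big)\ge4\quad\Longrightarrow\quad\max_{k_0\le k\le k_1}g(k)\ge1 .\tag{7}$$
In particular, $g(k)\ge1$ infinitely often in each of these cases:

1. $\varepsilon=1$, $\lambda\ge N$, and $\mathbf w=0$.
2. $\varepsilon=0$, $\lambda>0$, and $\sum_kw(k)=\infty$.

In the second case, the disturbance may be arbitrarily small and may converge to zero. In both cases, the controller schedules the shutdown for the last stage of the horizon and moves it back at every step. The predicted violation is then a sunk cost. A large weight makes each addition to it small, but it does not limit the sum of the additions.

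*Proof.* **Step 1: an invariant set.** The set
$$R:=\{(y,z)\in\mathbb X\mid z\ge0,\text{ and }z=0\text{ if }|y|\le1\}$$
contains the origin. It is invariant under every input and every $w\ge0$, since $a(v)=0$ for $|v|\le1$. On $R$, either $z=0$ or $b(y)=0$. Hence $[g]_+=[z-3c(v)]_+$ on $R$.

In Steps 2–5, we fix $(y_0,z_0)\in R$ and an admissible plan $(v_k,r_k)_{k=0}^{N-1}$.

**Step 2: every plan ends with a shutdown.** Suppose that $(y,z)\in\mathbb X_f$ with $z\ge0$ and $|y|\ge1$. Under $\kappa_f$, the state stays in $\mathbb X_f$, keeps $z\ge0$, and converges to the origin. At some step, therefore, $|y|\ge1$ and $|v|<1$. There $g=z\ge0$, which contradicts Assumption 2.

Since $z_N\ge0$, it follows that $|v_{N-1}|=|y_N|<1$, and so $x_N=(v_{N-1},0)$. We may thus change any input other than $v_{N-1}$ without affecting admissibility or the terminal cost.

**Step 3: all residue appears as slack.** Let $I:=\{k\mid |v_k|>2\}$. By Step 2, $I\subseteq\{0,\dots,N-2\}$. For $k\in I$ we have $z_{k+1}\ge\min\{4,z_k+r_k^d\}$. For $k\notin I$ we have $s_k=z_k$.

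Split $\{0,\dots,N-1\}$ into consecutive blocks, each ending with its only index outside $I$. For a block $\{i,\dots,j\}$,
$$s_j\ge\min\Big\{4,\ z_i+\sum_{k=i}^{j-1}r_k^d\Big\}.$$
The function $\min\{4,\cdot\}$ is subadditive on $\mathbb R_{\ge0}$, and each $z_i\ge0$. Summing over the blocks gives
$$\sum_{k=0}^{N-1}s_k\ge\min\Big\{4,\ z_0+\sum_{k\in I}r_k^d\Big\}.\tag{8}$$

**Step 4: if $z_0\le2$, every optimal plan has $|v_0|=3$.** Write the objective in (1) as $F+G$, where
$$F:=\sum_{k=0}^{N-1}\big[p(y_k)p(v_k)+v_k^2(9-v_k^2)\big]+V_f(v_{N-1},0),$$
$$G:=\sum_{k=0}^{N-1}\big[r_k^d-\varepsilon c(v_k)^2r_k+\lambda s_k\big].$$
The function $r\mapsto(1+\lambda)r^d-\varepsilon r$ has the minimizer
$$r_*=\Big(\frac{\varepsilon}{d(1+\lambda)}\Big)^{1/(d-1)}\in[0,1].$$
Denote its minimum value by $-\mu\le0$. Since $\lambda\ge\varepsilon N$, we have $r_*^d\le r_*^{d-1}\le1/N$.

Define a comparison plan as follows. Keep $v_{N-1}$ and set $r_{N-1}=0$. For $k\le N-2$, set $r_k=r_*$ and let $v_k$ alternate between $3$ and $-3$. Choose the first sign so that $p(y_0)p(v_0)=-c(y_0)$.

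This plan has $z_k=z_0+kr_*^d<3$ for $k\le N-1$. Its slacks vanish, except possibly $s_{N-1}=z_{N-1}$. Its values of $F$ and $G$ are
$$\bar F=-c(y_0)-(N-2)+v_{N-1}^2(9-v_{N-1}^2)+V_f(v_{N-1},0),\qquad \bar G=\lambda z_0-(N-1)\mu .$$

The given plan has $F\ge\bar F$, because $|p|=c\le1$ and $p(v_{N-1})=0$. Since $N\ge3$, equality requires $p(v_0)p(v_1)=-1$, and hence $|v_0|=3$.

It remains to show that the given plan has $G\ge\bar G$. If $\sum_ks_k\ge4$, then
$$G\ge4\lambda-\varepsilon N\ge3\lambda>\bar G .$$
Otherwise, (8) gives
$$G\ge\lambda z_0+\sum_{k\in I}\big[(1+\lambda)r_k^d-\varepsilon c(v_k)^2r_k\big].$$
A summand is nonnegative if $r_k\le0$. If $r_k>0$, it is at least $(1+\lambda)r_k^d-\varepsilon r_k\ge-\mu$. There are at most $N-1$ summands, so $G\ge\bar G$.

An optimal plan must therefore have $F=\bar F$ and $G=\bar G$. In particular, $|v_0|=3$.

**Step 5: if $c(v_0)>1/3$, an optimal plan has $r_0^d\ge\eta$.** Let $\theta:=\varepsilon c(v_0)^2$ and $\psi(r):=(1+\lambda N)r^d-\theta r$. The unique minimizer of $\psi$ is
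$$\hat r=\Big(\frac{\theta}{d(1+\lambda N)}\Big)^{1/(d-1)}\in[0,1].$$
With the other inputs fixed, each $z_k$, and hence each $s_k$, is a 1-Lipschitz function of $r_0^d$. If $|r_0|<\hat r$, replacing $r_0$ by $\hat r$ changes the objective by at most $\psi(\hat r)-\psi(r_0)<0$. Optimality thus gives $r_0^d\ge\hat r^d$. Finally, $\hat r^d\ge\eta$ because $\theta\ge\varepsilon/9$.

**Step 6: the closed loop.** Suppose that $g(k)<1$. If $z(k)\le2$, Step 4 gives $c(v(k))=1$. If $z(k)>2$, Step 1 gives $z(k)-3c(v(k))<1$. In both cases, $z(k)<4$ and $c(v(k))>1/3$. Then $a(v(k))=1$, and Step 5 gives
$$z(k+1)\ge\min\{4,\ z(k)+\eta+w(k)\}.$$
If $g(k)<1$ for all $k_0\le k\le k_1$, then $z(k)<4$ throughout this interval. It follows that
$$\sum_{k=k_0}^{k_1-1}\big(\eta+w(k)\big)\le z(k_1)-z(k_0)<4 .$$
This proves (7). ∎

**Remark 1 (Comparison with hard constraints).** Let $\mathbf w=0$ and $x(0)=0$. If zero slack is imposed, (8) forces $r_k=0$ for $k\in I$. Minimizing $F$ then shows that the closed loop cycles forever with $z=0$, $g(k)\le-3$, and average cost $-1$.

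For $\varepsilon=0$, Step 4 shows that controller (1) does the same for every $\lambda>0$. The failure in case 2 thus occurs although the penalty is exact along the nominal closed loop. For $\varepsilon=1$, no finite weight is exact. The largest closed-loop violation is at least one for every $\lambda\ge N$, yet it is zero with hard constraints.

**Remark 2 (Sharpness of the average bound).** Take a constant $w\in[0,1]$ with $\beta:=\eta+w>0$. By (7), any $\lceil4/\beta\rceil+1$ consecutive times include a violation of size one. Since $\beta\le2$, this number is at most $8/\beta$. Hence
$$\liminf_{T\to\infty}\frac1T\,\#\{k<T\mid g(k)\ge1\}\ge\frac{\eta+w}{8}.$$
For $\varepsilon=1$, $\eta$ is of order $\lambda^{-d/(d-1)}$, and $d$ may be arbitrarily large. For Lipschitz data, Proposition 1(a) bounds the average violation by $O(\lambda^{-1}+\|\mathbf w\|)$. Neither $\lambda^{-1}$ nor $\|\mathbf w\|$ can therefore be raised to a power greater than one, even if only violations of size at least one are counted.

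Case 2 does not depend on the penalty being linear.

**Corollary 1 (Other penalties).** Let $\Phi:\mathbb R^N_{\ge0}\to\mathbb R$ be continuous and nondecreasing in each argument. Suppose that $\Phi(te_{N-1})\le\Phi(te_j)$ for all $t\ge0$ and all $j$. For $\varepsilon=0$, Theorem 1 also holds for the controller that minimizes $E+\Phi(s)$, and for the one that minimizes $\Phi(s)$ first and $E$ second.

*Proof.* Since $\eta=0$, only Step 4 needs checking. Let $z_0\le2$. The first block in Step 3 gives $s_j\ge z_0$ for some $j$. Thus $\Phi(s)\ge\Phi(z_0e_j)\ge\Phi(z_0e_{N-1})$, and the last value is the penalty of the comparison plan. That plan has $E=\bar F$. Any plan with the same $v_{N-1}$ and with $|v_0|\ne3$ has $E\ge F>\bar F$, so it is not optimal for either controller. ∎

The corollary includes quadratic, linear-plus-quadratic, discounted, and maximum-slack penalties.

### 3.3 A lower bound for all static selection rules

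Corollary 1 does not cover penalties that charge more for late violations. We now show that these, and all other static selection rules, also fail to provide both kinds of robustness.

**Theorem 2 (No static rule is robust in both senses).** For each $N\ge3$, there is a system with $\mathbb U=\{0,1\}$ and $\mathbb W=[0,1]$ that satisfies Assumptions 1 and 2, has its unique optimal steady state as the reference, and has the following property. For every static selection rule, at least one of these statements holds:

(a) There is $\bar g>0$ such that $x(0)=x_s$ and any constant $w\in(0,1]$ give $\limsup_{k\to\infty}g(k)\ge\bar g$.

(b) There is $x(0)\in\mathcal X_0$ from which arbitrarily small constant disturbances give an average economic cost of $1$.

Hence no static selection rule is robust in both cost and constraints on this system.

The rule may be tuned to the system. The proof constructs two states with the same menu, at which opposite choices are required.

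*Proof.* The state is $(m,z)$ with $z\in[0,2]$. The mode $m$ is one of $0,\dots,N-2$ or one of $\mathsf A_+,\mathsf A_-,\mathsf B,\mathsf C$, which we encode as $-1,\dots,-4$. The system is defined by the following table.

| $m$ | $u$ | $m^+$ | $z^+$ | $\ell_e$ | $g$ |
|---|---|---|---|---|---|
| $0$ | $0$ | $0$ | $0$ | $0$ | $-1$ |
| $0$ | $1$ | $\mathsf A_+$ | $w$ | $-1$ | $-1$ |
| $\mathsf A_\pm$ | $0$ | $N-2$ | $0$ | $0$ | $z$ |
| $\mathsf A_\pm$ | $1$ | $\mathsf A_\mp$ | $\min\{z+w,2\}$ | $-1$ | $z-1$ |
| $\mathsf B$ | $0$ | $N-2$ | $z$ | $-1$ | $-1$ |
| $\mathsf B$ | $1$ | $\mathsf B$ | $w$ | $1$ | $z$ |
| $\mathsf C$ | any | $\mathsf B$ | $w$ | $0$ | $-1$ |
| $1,\dots,N-2$ | any | $m-1$ | $0$ | $0$ | $z$ |

All functions are continuous, because modes and inputs are discrete. The only nominal steady states are the origin, with cost $0$, and $(\mathsf B,0)$, with cost $1$. Take $x_s=0$, $\kappa_f=0$, $V_s=|x|^2$, $\tau=1/4$, and $V_f=0$. Then Assumptions 1 and 2 hold, and a plan is admissible exactly when it ends in mode $0$.

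From $\mathsf A_\pm$ or $\mathsf B$, reaching mode $0$ takes $N-1$ steps, starting with the input $u=0$. Thus $\mathcal X=\mathbb X$. An admissible plan from these modes first applies $u=0$ at stage $0$ or at stage $1$. In the former case, it must remain in mode $0$ at the last stage.

For $0<z\le1$, the pairs $(E,s)$ are therefore as follows.

| State | First input $0$ | First input $1$ |
|---|---|---|
| $(\mathsf A_\pm,z)$ | $(0,\ ze_0)$ | $(-1,\ ze_1)$ |
| $(\mathsf B,z)$ | $(-1,\ ze_1)$ | $(0,\ ze_0)$ |

These states all have the menu $\mathcal M_z:=\{(0,ze_0),(-1,ze_1)\}$.

*Case 1: for some $\bar g\in(0,1]$, the rule selects $(-1,ze_1)$ from $\mathcal M_z$ for all $z\in(0,\bar g)$.* Let $w\in(0,1]$ be constant and start at the origin. An admissible plan can leave mode $0$ only at stage $0$, so the menu is $\{(0,0),(-1,0)\}$. By Definition 2, the controller applies $u=1$ and moves to $(\mathsf A_+,w)$.

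The controller continues to apply $u=1$ while $z<\bar g$. If it later applies $u=0$, then $g=z\ge\bar g$ at that step. The state then returns to the origin, and the argument repeats. If it never applies $u=0$, then $z$ reaches $2$, and $g=1$ from then on. This proves (a).

*Case 2: there is no such $\bar g$.* Then the rule selects $(0,te_0)$ from $\mathcal M_t$ for arbitrarily small $t>0$. Start at $(\mathsf C,0)\in\mathcal X_0$ and let $w(k)=t$ for all $k$. For every $k\ge1$, the state is $(\mathsf B,t)$, the input is $1$, and $\ell_e(k)=1$. This proves (b). ∎

**Remark 3 (Scope).** The level $\bar g$ depends on the rule and may be small, but it does not shrink with the disturbance. Theorem 2 does not cover controllers that modify $\ell_e$ or that use information outside the menu. Constraint tightening, for example, uses the margin by which a constraint is satisfied.

## 4. Designing a robust constraint relaxation

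At both states in the proof of Theorem 2, the appropriate choice is to carry out the plan made one step earlier. A static rule cannot recognize that plan, but the warm start identifies it.

Given the state $x$ and a warm start $\tilde{\mathbf u}\in\mathcal U(x)$, we solve
$$\min_{\mathbf u\in\mathcal U(x)}E(x,\mathbf u)\quad\text{subject to}\quad s(x,\mathbf u)\le s(x,\tilde{\mathbf u}).\tag{9}$$
Any feasible $\mathbf u$ with $E(x,\mathbf u)\le E(x,\tilde{\mathbf u})$ may be accepted. Its first input is applied, and its warm start is passed to the next step. There is no weight to tune. With $\mathbf w=0$ and an initial warm start of zero slack, (9) is the hard-constrained economic MPC problem at every step.

Both ingredients have precedents. Yan et al. (2018) reset a constraint level to the value attained by the shifted previous solution in stochastic MPC. The acceptance test comes from suboptimal MPC (Scokaert et al., 1999). We combine them to show that Theorem 2 does not extend to controllers with memory.

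**Theorem 3 (Memory suffices).** Let Assumptions 1 and 2 hold, and take $\delta$ and $\sigma$ from Lemma 1. Start controller (9) at $x(0)\in\mathcal X_0$ with an admissible warm start of zero slack. If $\|\mathbf w\|\le\delta$, then (9) is feasible at every step, and
$$\sup_{k\ge0}g(k)\le N\sigma(\|\mathbf w\|),\qquad \limsup_{T\to\infty}\frac1T\sum_{k=0}^{T-1}\ell_e(k)\le\sigma(\|\mathbf w\|).$$

*Proof.* By Lemma 1 and induction, the warm start is always admissible, so it is feasible for (9). Let $E(k)$ and $s(k)$ be the cost and slack vector of the plan accepted at time $k$.

From (3), $s(k+1)\le Ss(k)+\sigma(\|\mathbf w\|)\mathbf 1$. Since $s(0)=0$ and $S^N=0$,
$$s(k)\le\sigma(\|\mathbf w\|)\sum_{j=0}^{N-1}S^j\mathbf 1\le N\sigma(\|\mathbf w\|)\mathbf 1 .$$
The first component of $s(k)$ is $[g(k)]_+$, which gives the first bound.

From (2), $E(k+1)\le E(k)-\ell_e(k)+\sigma(\|\mathbf w\|)$. The function $E$ is bounded on $\mathcal X\times\mathbb U^N$, so averaging gives the second bound. ∎

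## 5. Example: an on/off unit

The disturbance-driven failure also appears in a mixed-integer linear model. A unit is on if $v=1$ and off if $v=0$. Its inventory $z$ can be adjusted only while it is off:
$$y^+=v,\qquad z^+=z-r+w,\qquad v\in\{0,1\},\quad |r|\le3(1-v).$$
We take $\mathbb X=[0,1]\times\mathbb R$, $\mathbb W=[-1/2,1/2]$, $\ell_e=-v$, and $g=z-1-v$. The inventory limit is thus $2$ when the unit is on and $1$ when it is off.

The reference is the idle state at the origin, which here is not the best steady state. Assumptions 1 and 2 hold with $V_s=|x|^2$, $\tau=1/4$, $V_f=0$, and the terminal law $(v,r)=(0,z)$.

Let $N\ge2$ and $z\in[0,2]$. Every admissible plan has $v_{N-1}=0$. Its first shutdown incurs the slack $[z-1]_+$, whenever that shutdown occurs. Running for $N-1$ steps and then emptying the inventory incurs no other slack and has the lowest economic cost. Any earlier shutdown costs more. Controller (1) therefore keeps the unit on, for every $\lambda>0$.

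Start at the origin. With $w=0$, the closed loop has $g(k)=-2$ for all $k$. With a constant $w>0$, the inventory grows as $z(k)=kw$ until it exceeds $2$. The controller then either shuts down with $g>1$ or keeps running until $z\ge3$, where $g\ge1$. A violation of size one occurs by time $\lceil3/w\rceil$.

For this system, a disturbance shifts every predicted inventory by $w$, and the warm start ends at $(0,w)$. The conclusions of Lemma 1 therefore hold with $\delta=1/2$ and $\sigma(t)=t$. Take $N=16$ and $w=10^{-3}$. Controller (1) violates the constraint by at least $1$ by time $3000$, whatever the weight. By Theorem 3, controller (9) never violates it by more than $0.016$.

## 6. Future extensions

System (6) contains an exact integrator, as inventory and fouling models often do. We do not claim that the failure is generic, and it would be useful to characterize the systems on which it occurs. The disturbance-free case of Theorem 1 is proved only for $\lambda\ge N$. The system in Theorem 2 has discrete modes and depends on $N$, and we do not know whether one smooth system has the same property for all horizons.
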